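\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hb}{\widehat{\beta}_n}
\newcommand{\tb}{\widetilde{\beta}_n}
\newcommand{\hk}{\widehat{\kappa}_n}
\newcommand{\hl}{\widehat{\lambda}_n}

\begin{document}

\title{Convergence Rates in Robust Functional Logistic Regression:\\ A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Kal} states that penalized density power divergence estimators for functional logistic regression are uniformly consistent, with squared prediction error of order $K_n\log n/n$ plus two bias terms. Both statements are false under the assumptions given there, even for the logit link, so neither can be proved as printed. We give a short, self-contained proof of corrected versions. Under the original assumptions, the stated rate holds for the fitted probabilities. It holds for the original prediction error if the estimator is bounded in probability and the derivative of the link is locally bounded away from zero, which is less than the original proof uses. Our argument consists of rounding, counting and one application of Markov's inequality. It needs no preliminary consistency result, entropy integral or peeling.
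\end{abstract}

{Keywords:} Functional logistic regression, density power divergence, oracle inequality, counterexample

{MSC 2020:} 62R10, 62G35, 62G20

\section{Introduction}

Functional logistic regression explains a binary response $Y$ by a random curve $X\in\mathcal{L}^2([0,1])$. With the intercept set to zero, the model reads
\begin{equation}
\label{eq:model}
\Prob(Y=1\mid X)=p_{\beta_0}(X),\qquad p_\beta(x)=H(\langle x,\beta\rangle),
\end{equation}
where $H$ is a known link and $\beta_0$ is an unknown coefficient function. The model goes back to \citet{James}, and likelihood-based estimators were analysed by \citet{CS} and \citet{MS}.

Since such estimators are sensitive to outliers, \citet{Kal} replaced the likelihood by the density power divergence of \citet{Basu}, adding a penalty and data-driven tuning. Theorem~1 of that paper asserts consistency in a Banach norm, and Theorem~2, its main quantitative result, asserts a rate for the prediction error. (We refer throughout to the arXiv version of May 2023.) The proof builds on \citet{KVA}. It first localizes the estimator through a uniform law of large numbers. It then combines Taylor expansions, a bracketing entropy bound, a maximal inequality based on chaining \citep[Theorem~5.11]{vdG00} and a peeling argument. For related unpenalized estimators, \citet[Theorem~3.1]{BV} bound the mean squared error of the fitted probabilities, with a stochastic term of order $(K_n/n)^{1/2}$ in dimension $K_n$, and they state faster rates under further assumptions. Chaining and peeling are avoided by \citet{vdG07}, but that argument requires a convex loss, and the present loss is not convex in $\beta$.

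The two theorems of \citet{Kal} turn out to be false as stated. We exhibit a model that satisfies all their assumptions and in which the prediction error does not even tend to zero. We therefore prove corrected statements. Our main result, Theorem~\ref{thm:main}, keeps the assumptions and the rate and measures the error on the probability scale. Its proof takes about a page, uses two elementary lemmas, and quotes nothing from empirical process theory. Both original conclusions then follow in a few lines under explicit additional conditions.

The ingredients have well-known precedents. The second sample and the counting of patterns come from \citet{VC}, and rounding is a standard way of extending such counts to real-valued functions \citep[Chapter~12]{AB}. We use the integral form of a proper scoring rule \citep{Schervish} to verify a version of the central condition of \citet{vE}, who also give general fast-rate theorems. Exponential moment bounds for penalized estimators appear in \citet{Zhang}. Closest in method are \citet{Audibert}, \citet{Catoni} and \citet{GSZ}, who take exponential moments conditionally on a double sample. What we add is an arrangement of these ideas in which the identity
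\begin{equation}
\label{eq:swap}
\tfrac12(A-u)(A+v)+\tfrac12(A-v)(A+u)=A^2-uv
\end{equation}
deals at once with the noise, the approximation bias and the passage from the sample to a new curve.

Section~\ref{sec:2} recalls the estimators, Section~\ref{sec:3} states the results and Section~\ref{sec:4} gives the counterexamples. Section~\ref{sec:5} concludes, and the proofs are in the appendix.

\section{The family of estimators}
\label{sec:2}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ obeying \eqref{eq:model}. We write $P_X$ for the law of $X$ and $\|\cdot\|$ for the $\mathcal{L}^2([0,1])$-norm. For $\kappa>0$, $y\in\{0,1\}$ and $p\in[0,1]$, the density power divergence loss is
\begin{equation}
\label{eq:loss}
l_\kappa(y,p)=p^{1+\kappa}+(1-p)^{1+\kappa}-\Big(1+\frac1\kappa\Big)\big\{yp^\kappa+(1-y)(1-p)^\kappa\big\}.
\end{equation}
Fix a subspace $\Theta_{K_n}\subset\mathcal{L}^2([0,1])$ of dimension $K_n\ge1$ and a penalty $\J:\Theta_{K_n}\to[0,\infty)$. The estimator $\hb$ is any measurable minimizer over $\Theta_{K_n}$ of
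\begin{equation}
\label{eq:crit}
F_n(\beta)=\frac1n\sum_{i=1}^n l_{\hk}(Y_i,p_\beta(X_i))+\hl\J(\beta),
\end{equation}
where $\hk>0$ and $\hl\ge0$ may depend on the sample. As in the proofs of \citet{Kal}, a minimizer is assumed to exist and no intercept is fitted.

Let $\tb$ be the orthogonal projection of $\beta_0$ onto $\Theta_{K_n}$. The rate of interest is
\[
r_n=\frac{K_n\log n}{n}+\|\tb-\beta_0\|^2+\hl\J(\tb).
\]
We measure the error of the linear predictor and that of the fitted probability by
\[
\pi^2(\beta,\beta_0)=\int\langle x,\beta-\beta_0\rangle^2\,dP_X(x),\qquad
\rho^2(\beta,\beta_0)=\int(p_\beta-p_{\beta_0})^2\,dP_X .
\]

\section{Theoretical properties}
\label{sec:3}

\subsection{Consistency}

In our notation, the assumptions of \citet{Kal} are the following.

\begin{itemize}
\item[(A1)] $\hk$ converges in probability to a constant $\kappa_0\in(0,1]$.
\item[(A2)] $H$ is a strictly increasing, differentiable bijection from $\mathbb{R}$ onto $(0,1)$, and $H'\le c_0<\infty$.
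\item[(A3)] $\beta_0$ lies in a Banach space $\B$ that is continuously embedded in $\mathcal{C}([0,1])$.
\item[(A4)] $\Theta_{K_n}\subset\B$, $K_n\asymp n^\gamma$ with $0<\gamma<1$, $\|\tb-\beta_0\|\to0$ and $\hl\J(\tb)=o_\Prob(1)$.
\item[(A5)] $\|X\|\le C$ almost surely for a constant $C$, and $\sup_{\beta\in\B\setminus\{0\}}\Prob(\langle X,\beta\rangle=0)<1$.
\end{itemize}

Theorems 1 and 2 of that paper claim that (A1)--(A5) imply, respectively,
\begin{align}
\|\hb-\beta_0\|_{\B}&=o_\Prob(1),\label{eq:C1}\\
\pi^2(\hb,\beta_0)&=O_\Prob(r_n).\label{eq:C2}
\end{align}
Section~\ref{sec:4} refutes both claims. The assumptions do imply the following.

\begin{theorem}
\label{thm:main}
Assume (A2) and $\|X\|\le C$ almost surely, and let $a\in(0,1]$. There is a constant $c$, depending only on $a$, $H$, $C$ and $\|\beta_0\|$, such that for all $n\ge2$ and $t>0$,
\[
\Prob\Big(\hk\in[a,2]\ \text{ and }\ \rho^2(\hb,\beta_0)+\hl\J(\hb)>c\,\big(r_n+t/n\big)\Big)\le e^{-t}.
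\]
In particular, under (A1)--(A5),
\[
\rho^2(\hb,\beta_0)+\hl\J(\hb)=O_\Prob(r_n).
\]
\end{theorem}

Since $r_n=o_\Prob(1)$ by (A4), the fitted probabilities are consistent. The finite-sample bound does not require $\hk$ to converge. Moreover, the only property of $\hb\in\Theta_{K_n}$ used in the proof is $F_n(\hb)\le F_n(\tb)$.

Theorem~\ref{thm:main} also controls the roughness $\J(\hb)$. This yields \eqref{eq:C1} when the penalty supplies compactness and its weight is not too small.

\begin{itemize}
\item[(B1)] $\J$ is a squared seminorm on a fixed subspace $\mathcal{D}\subset\B$ containing every $\Theta_{K_n}$, and the set $\{\beta\in\mathcal{D}:\|\beta\|_\B\le1,\ \J(\beta)\le1\}$ is relatively compact in $\B$. Furthermore, $\hl>0$ and $r_n/\hl=O_\Prob(1)$.
\end{itemize}

\begin{theorem}
\label{thm:cons}
Under (A1)--(A5) and (B1), the conclusion \eqref{eq:C1} holds.
\end{theorem}

Compactness plays a similar role for functional linear regression in \citet{KVA}.

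\subsection{Rates of convergence}

To pass from $\rho$ to $\pi$ one has to invert the link. This can go wrong in two ways: $H'$ may vanish at a point, and $H$ flattens at infinity. The next two conditions address these in turn.

\begin{itemize}
\item[(B2)] $H'$ is bounded away from zero on every bounded interval.
\item[(B3)] There is an $\epsilon>0$ such that $\Prob\{|\langle X,\beta\rangle|\ge\epsilon\,\pi(\beta,0)\}\ge\epsilon$ for all $\beta\in\B$.
\end{itemize}

The logit, probit and complementary log-log links satisfy (B2). Condition (B3) is a small-ball condition in the sense of \citet{Mendelson} and is a quantitative form of the second part of (A5). By the Paley--Zygmund inequality, it holds if $\E\langle X,\beta\rangle^4\le M\pi^4(\beta,0)$ for some constant $M$ and all $\beta\in\B$.

\begin{theorem}
\label{thm:rate}
Assume (A1)--(A5) and (B2). Then, for every $R>0$,
\[
\int\min\big\{\langle x,\hb-\beta_0\rangle^2,R^2\big\}\,dP_X(x)=O_\Prob(r_n).
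\]
If in addition either $\|\hb\|=O_\Prob(1)$ or (B3) holds, then \eqref{eq:C2} holds, that is,
\[
\pi^2(\hb,\beta_0)=O_\Prob\Big(\frac{K_n\log n}{n}\Big)+O_\Prob\big(\|\tb-\beta_0\|^2\big)+O_\Prob\big(\hl\J(\tb)\big).
\]
\end{theorem}

The original proof of \eqref{eq:C2} starts from \eqref{eq:C1} and uses a positive local lower bound on $H'$. Theorem~\ref{thm:rate} recovers that implication with \eqref{eq:C1} weakened to boundedness in probability. Boundedness holds under (B1), by Theorem~\ref{thm:cons}. It is automatic if \eqref{eq:crit} is minimized subject to $\|\beta\|\le R_0$ for a fixed $R_0\ge\|\beta_0\|$. Our results cover this constrained estimator too, because $\|\tb\|\le\|\beta_0\|$.

For an illustration, take $\B=\mathcal{C}([0,1])$ and $\J(\beta)=\|\beta^{(d)}\|^2$ on the Sobolev space $\mathcal{D}$ of order $d\ge1$, which embeds compactly in $\B$. Suppose, as in the spline example of \citet{Kal}, that $\Theta_{K_n}\subset\mathcal{D}$, $\|\tb-\beta_0\|=O(K_n^{-s})$ and $\J(\tb)=O(1)$. The choices $K_n\asymp n^{1/(2s+1)}$ and $\hl\asymp n^{-2s/(2s+1)}\log n$ satisfy (B1). Theorems~\ref{thm:cons} and~\ref{thm:rate} then give uniform consistency and the rate announced in that example,
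\[
\pi^2(\hb,\beta_0)=O_\Prob\big(n^{-2s/(2s+1)}\log n\big).
\]

\section{Counterexamples}
\label{sec:4}

Let $e_1,e_2,\ldots$ be the orthonormal trigonometric basis of $\mathcal{L}^2([0,1])$. In both examples we take
\[
\B=\mathcal{C}([0,1]),\quad \Theta_{K_n}=\operatorname{span}\{e_1,\ldots,e_{K_n}\},\quad \beta_0=0,\quad \hk=1,\quad \J(\beta)=\|\beta\|^2,\quad \hl=n^{-3}.
\]
Then $r_n=K_n\log n/n$ and
\begin{equation}
\label{eq:ls}
F_n(\beta)=\frac2n\sum_{i=1}^n\{Y_i-p_\beta(X_i)\}^2-1+n^{-3}\|\beta\|^2 .
\end{equation}
This function is continuous and coercive, so a minimizer exists. Let $W=\sum_{j\ge1}2^{-j}\xi_je_j$, with the $\xi_j$ independent and uniform on $[-1,1]$. Let $S$ be uniform on $(0,1]$ and let $I$ be an independent index with $\Prob(I=j)=1/\{j(j+1)\}$ for $j\ge1$.

\begin{proposition}
\label{prop:counter}
Assumptions (A1)--(A5) hold in each of the following models.
\begin{itemize}
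\item[(a)] Let $H(u)=1/(1+e^{-u})$ and $K_n=2\lceil\sqrt n\,\rceil$, and let $P_X$ be the equal mixture of the laws of $W$ and $Se_I$. Then (B2) holds, but
\[
\liminf_{n\to\infty}\Prob\Big(\|\hb-\beta_0\|\ge\sqrt n\ \text{ and }\ \pi(\hb,\beta_0)\ge\tfrac16\Big)\ge\frac1{4e}.
\]
Hence \eqref{eq:C1} and \eqref{eq:C2} both fail.
\item[(b)] Let $H(u)=1/(1+e^{-u^3})$, $K_n=\lceil n^{1/10}\rceil$ and $X=W$. Then (B3) holds, but \eqref{eq:C2} fails.
\end{itemize}
\end{proposition}

Thus neither of the two hypotheses that Theorem~\ref{thm:rate} adds in order to obtain \eqref{eq:C2} can simply be deleted. In (a), some coefficient is determined almost entirely by one observation. Fitting that observation makes the coefficient very large, which costs little in $\rho$ and much in $\pi$.

The examples correspond to two steps in \citet{Kal}. The proof of \eqref{eq:C1} infers, from continuity and uniqueness of the minimum, that every minimizing sequence of the population criterion converges to $\beta_0$ in $\B$. However, if $f_j\in\B$ are orthonormal in $\mathcal{L}^2([0,1])$, then $\langle X,f_j\rangle\to0$, so $\beta_0+f_j$ is a minimizing sequence that does not converge. The proof of \eqref{eq:C2} relies on \eqref{eq:C1}. It also deduces a positive lower bound on $H'$ from strict monotonicity, which the link in (b) shows to be invalid.

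\section{Concluding remarks}
\label{sec:5}

The three-term rate of \citet{Kal} is valid for the fitted probabilities under the original assumptions. Working on that scale also shortens the proof, because the expected excess loss then has a global quadratic lower bound and there is nothing to localize. Conclusions about the linear predictor or the coefficient function need further conditions, and they follow from Theorem~\ref{thm:main} by deterministic arguments. Our constants deteriorate as $a\to0$, so the results do not cover maximum likelihood, and we do not claim that the factor $\log n$ is necessary.

\section{Appendix: Proofs of the theoretical results}

\begin{lemma}[One observation]
\label{lem:one}
Let $a\in(0,1]$ and $\tau\in(0,1/2]$. There is an $\eta\in(0,1]$, depending only on $a$ and $\tau$, such that for all $\kappa\in[a,2]$, $p,q\in[0,1]$ and $r\in[\tau,1-\tau]$, a Bernoulli variable $Y$ with mean $q$ satisfies
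\[
\E\exp\big[-8\eta\{l_\kappa(Y,p)-l_\kappa(Y,r)\}\big]\le1+(q-r)^2-\eta(p-r)^2 .
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:loss} in $p$ gives
\[
g:=l_\kappa(Y,p)-l_\kappa(Y,r)=\int_r^p(u-Y)w(u)\,du,\qquad w(u)=(1+\kappa)\{u^{\kappa-1}+(1-u)^{\kappa-1}\}.
\]
Since $u\le u^{\kappa-1}\le1/u$ on $(0,1)$, we have $w\ge1$ everywhere and $w\le12/\tau$ on $[\tau/2,1-\tau/2]$. Also $\int_0^1w=2+2/\kappa\le4/a$. Put $L=12/(a\tau)$. Treating the cases $|p-r|\le\tau/2$ and $|p-r|>\tau/2$ separately, we obtain
\[
|g|\le\Big|\int_r^pw(u)\,du\Big|\le L|p-r| .
\]
Therefore
\begin{align*}
\E g&=\int_r^p(u-r)w(u)\,du+(r-q)\int_r^pw(u)\,du\\
&\ge\tfrac12(p-r)^2-L|q-r||p-r|\ \ge\ \tfrac14(p-r)^2-L^2(q-r)^2 .
\end{align*}
Take $\eta=1/(64L^2)$, so that $|8\eta g|\le1$. As $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\E e^{-8\eta g}\le1-2\eta(p-r)^2+\tfrac18(q-r)^2+\eta(p-r)^2 .\qedhere
\]
\end{proof}

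The next count is classical; see, for instance, \citet{Cover}.

\begin{lemma}[Counting]
\label{lem:count}
Let $f_1,\ldots,f_M$ be affine functions on a real affine space of dimension $K$. As $v$ ranges over the space, the vector $(\mathbf{1}\{f_j(v)\le0\})_{j\le M}$ takes at most $(M+1)^K$ values.
\end{lemma}

\begin{proof}
The cases $M=0$ and $K=0$ are trivial, and we use induction on $M$. The first $M-1$ indicators partition the space into at most $M^K$ convex cells. If $f_M$ is constant, the last indicator splits no cell. Otherwise, each cell that it splits meets the hyperplane $\{f_M=0\}$. By the induction hypothesis on that hyperplane, at most $M^{K-1}$ cells do so. Finally, $M^K+M^{K-1}\le(M+1)^K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\widetilde p=p_{\tb}$, $b=c_0C\|\tb-\beta_0\|$, $A=1+b^2$ and $\Omega_n=\{\hk\in[a,2]\}$. Since $\|\tb\|\le\|\beta_0\|$, every $x$ with $\|x\|\le C$ satisfies
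\[
|\widetilde p(x)-p_{\beta_0}(x)|\le b,\qquad \tau\le\widetilde p(x)\le1-\tau,
\]
where $\tau=\min\{H(-C\|\beta_0\|),\,1-H(C\|\beta_0\|)\}$. Let $\eta$ be given by Lemma~\ref{lem:one}.

\medskip\noindent\emph{Step 1: rounding.}
Put $m=\lceil n^{1/a}\rceil$ and $[u]=\lceil mu\rceil/m$. For $\beta\in\Theta_{K_n}$ and $\kappa\in[a,2]$ define
\[
G(\beta,\kappa)=\sum_{i=1}^n\big\{l_{[\kappa]}(Y_i,[p_\beta(X_i)])-l_{[\kappa]}(Y_i,\widetilde p(X_i))\big\},\qquad
\delta_\beta(x)=\eta\big([p_\beta(x)]-\widetilde p(x)\big)^2 .
\]
On $[a,2]\times[0,1]$, the loss is Lipschitz in $\kappa$ and H\"older of order $a$ in $p$, with constants depending only on $a$. Indeed, $p^s|\log p|\le1/a$ and $|p^s-\bar p^{\,s}|\le3|p-\bar p|^a$ for $s\in[a,3]$. Rounding therefore changes each summand by at most $c_a/n$, for a constant $c_a$. Hence $F_n(\hb)\le F_n(\tb)$ gives
\begin{equation}
\label{eq:basic}
G(\hb,\hk)\le n\hl\{\J(\tb)-\J(\hb)\}+c_a\qquad\text{on }\Omega_n .
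\end{equation}

\medskip\noindent\emph{Step 2: one exponential moment.}
Let $X_1',\ldots,X_n'$ be a second sample from $P_X$, independent of the data, and set
\[
Z(\beta,\kappa)=e^{-8\eta G(\beta,\kappa)}\prod_{i=1}^n\{A+\delta_\beta(X_i')\}.
\]
We may generate the two samples as follows. Draw $2n$ independent curves $U_1,V_1,\ldots,U_n,V_n$ from $P_X$. Let independent fair coins decide whether $(X_i,X_i')$ equals $(U_i,V_i)$ or $(V_i,U_i)$. Then draw each $Y_i$ from \eqref{eq:model} given $X_i$.

Condition on all the $U_i$ and $V_i$. For fixed $(\beta,\kappa)$, the variable $Z(\beta,\kappa)$ is then a product of $n$ independent factors. By Lemma~\ref{lem:one} and \eqref{eq:swap}, the $i$th factor has mean at most
\[
\tfrac12\{A-\delta_\beta(U_i)\}\{A+\delta_\beta(V_i)\}+\tfrac12\{A-\delta_\beta(V_i)\}\{A+\delta_\beta(U_i)\}\le A^2 .
\]
Moreover, $Z(\beta,\kappa)$ depends on $(\beta,\kappa)$ only through $[\kappa]$, which takes at most $2m$ values, and the numbers $[p_\beta(U_i)]$ and $[p_\beta(V_i)]$. These numbers are determined by which of the $2n(m-1)$ inequalities
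\[
\langle U_i,\beta\rangle\le H^{-1}(j/m),\qquad\langle V_i,\beta\rangle\le H^{-1}(j/m)\qquad(1\le i\le n,\ 1\le j<m)
\]
hold. By Lemma~\ref{lem:count}, the family $\{Z(\beta,\kappa)\}$ thus contains at most $N=2m(2nm)^{K_n}$ distinct random variables, each with conditional mean at most $A^{2n}$. On $\Omega_n$ their sum bounds $Z(\hb,\hk)$, so $\E\{\mathbf{1}_{\Omega_n}Z(\hb,\hk)\}\le NA^{2n}$. Integrating out the second sample, we get
\begin{equation}
\label{eq:moment}
\E\Big\{\mathbf{1}_{\Omega_n}\,e^{-8\eta G(\hb,\hk)}(A+D)^n\Big\}\le NA^{2n},\qquad D=\int\delta_{\hb}\,dP_X\in[0,1].
\end{equation}

\medskip\noindent\emph{Step 3: Markov's inequality.}
By \eqref{eq:moment}, on $\Omega_n$ and outside an event of probability at most $e^{-t}$,
\[
n\log(A+D)\le8\eta\,G(\hb,\hk)+2n\log A+\log N+t .
\]
Using $\log(A+D)\ge D/2$, $\log A\le b^2$ and \eqref{eq:basic}, we find
\[
\frac D2+8\eta\hl\J(\hb)\le8\eta\hl\J(\tb)+2b^2+\frac{\log N+t+8c_a}{n}.
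\]
Here $\log N$ is at most $K_n\log n$ times a constant depending on $a$. The triangle inequality gives $\rho^2(\hb,\beta_0)\le3(m^{-2}+D/\eta+b^2)$, and $m\ge n$. This proves the first assertion. For the second, take $a=\kappa_0/2$, so that $\Prob(\Omega_n)\to1$ by (A1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Theorem~\ref{thm:main} and (B1) give $\rho(\hb,\beta_0)=o_\Prob(1)$ and $\J(\hb)=O_\Prob(1)$. It is thus enough to show, for all $M,\epsilon>0$, that $\rho(\cdot,\beta_0)$ is bounded away from zero on
\[
\{\beta\in\mathcal{D}:\J(\beta)\le M,\ \|\beta-\beta_0\|_\B\ge\epsilon\}.
\]
Suppose that $\rho(\beta_k,\beta_0)\to0$ along a sequence in this set, and put $s_k=\|\beta_k-\beta_0\|_\B\ge\epsilon$. Both $\|\beta_k/s_k\|_\B$ and $\J(\beta_k/s_k)$ are bounded. By (B1), there is a subsequence along which $\beta_k/s_k$ converges in $\B$ and $1/s_k$ converges in $\mathbb{R}$. Along it, $(\beta_k-\beta_0)/s_k$ tends to some $h$ with $\|h\|_\B=1$. On the other hand, $\langle X,\beta_k-\beta_0\rangle\to0$ in probability, because $H^{-1}$ is continuous. Hence $\langle X,h\rangle=0$ almost surely, contrary to (A5).
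\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $h_R=\inf\{H'(u):|u|\le C\|\beta_0\|+R\}$, which is positive by (B2). By monotonicity and the mean value theorem, $|H(u)-H(u_0)|\ge h_R\min\{|u-u_0|,R\}$ for all $u\in\mathbb{R}$ and $|u_0|\le C\|\beta_0\|$. Hence, by Theorem~\ref{thm:main},
\begin{equation}
\label{eq:trunc}
\int\min\big\{\langle x,\hb-\beta_0\rangle^2,R^2\big\}\,dP_X(x)\le h_R^{-2}\rho^2(\hb,\beta_0)=O_\Prob(r_n).
\end{equation}
On the event $\{C\|\hb-\beta_0\|\le R\}$ the left side equals $\pi^2(\hb,\beta_0)$. If $\|\hb\|=O_\Prob(1)$, a large fixed $R$ makes the probability of this event arbitrarily close to one, and \eqref{eq:C2} follows.

Under (B3), the left side of \eqref{eq:trunc} with $R=1$ is at least $\epsilon\min\{\epsilon^2\pi^2(\hb,\beta_0),1\}$. Since $r_n=o_\Prob(1)$, this minimum equals its first entry with probability tending to one, and \eqref{eq:C2} follows again.
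\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Assumptions (A1)--(A4) are immediate. In both models $\|X\|\le1$. For $\beta\ne0$ the variable $\langle W,\beta\rangle$ has no atoms, so $\Prob(\langle X,\beta\rangle=0)\le1/2$ and (A5) holds.

\medskip\noindent(a) Let $k=\lceil\sqrt n\,\rceil\ge2$. For $k<j\le2k$ put
\[
R_j=\{se_j:0<s\le1\},\qquad B_j=\{se_j:1/k\le s\le2/k\},\qquad B=\bigcup_{k<j\le2k}B_j .
\]
Almost surely $W$ lies in none of these sets. Thus
\[
P_X(B)=\frac{1}{2(k+1)(2k+1)},\qquad P_X(R_j)=\frac{1}{2j(j+1)},\qquad P_X(B\cup R_j)\le\frac1n .
\]
Let $E_{ij}$ be the event that $X_i\in B_j$ and no other observed curve lies in $B\cup R_j$. These events are disjoint, so their union has probability at least $nP_X(B)(1-1/n)^{n-1}$, which tends to $1/(4e)$.

On $E_{ij}$ write $X_i=se_j$ and $z=\langle\hb,e_j\rangle$. Every other observed curve has $j$th coordinate at most $2^{-k}$ in absolute value. The derivative of \eqref{eq:ls} in the direction $e_j$ vanishes at $\hb$, whence
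\[
s\,|Y_i-H(sz)|\,H'(sz)\le n2^{-k}+n^{-2}|z| .
\]
If $|z|\le k$, then $|sz|\le2$, so the left side is at least $H(-2)H'(2)/k$ while the right side is $o(1/k)$. For large $n$ we therefore have $|z|>k$ on every $E_{ij}$. It follows that $\|\hb\|\ge\sqrt n$ and
\[
\pi^2(\hb,0)\ge\tfrac12\,\Prob(I=j)\,\E(S^2)\,z^2\ge\frac{k^2}{6\cdot2k(2k+1)}\ge\frac1{36}.
\]

\medskip\noindent(b) The $\xi_j$ are independent and symmetric with $\E\xi_j^4\le3(\E\xi_j^2)^2$. Hence $\E\langle W,\beta\rangle^4\le3\pi^4(\beta,0)$, and (B3) holds. With $\Delta_i=p_\beta(X_i)-1/2$, formula \eqref{eq:ls} gives
\[
Q_n(\beta):=n\{F_n(\beta)-F_n(0)\}=2\sum_{i=1}^n\Delta_i^2-4\sum_{i=1}^n\big(Y_i-\tfrac12\big)\Delta_i+n^{-2}\|\beta\|^2 .
\]
By the Cauchy--Schwarz inequality, $|\langle W,\beta\rangle|\le\sqrt{3K_n}\,\pi(\beta,0)$ for $\beta\in\Theta_{K_n}$. If \eqref{eq:C2} held, we would have
\[
\max_{i\le n}|\langle X_i,\hb\rangle|=O_\Prob\big(K_n\sqrt{\log n/n}\big)=o_\Prob(n^{-1/3}).
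\]
Since $|H(u)-1/2|\le|u|^3/4$, this would imply $\Prob\{Q_n(\hb)<-1\}\to0$.

Now take $\beta=n^{-1/6}e_1$. Then $\Delta_i=n^{-1/2}\langle X_i,e_1\rangle^3/4+O(n^{-3/2})$ uniformly in $i$. The $Y_i$ are fair coins independent of the curves, so by the law of large numbers and the central limit theorem $Q_n(n^{-1/6}e_1)$ has a nondegenerate normal limit. As $Q_n(\hb)\le Q_n(n^{-1/6}e_1)$, we get $\liminf_n\Prob\{Q_n(\hb)<-1\}>0$, a contradiction.
\end{proof}

\end{document}
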